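# Non-negative TopDown: Sharp Worst-Case Errors for Every District

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen, Duchin, Matthews and Suwal gave an exact formula for district errors under ToyDown, a model of the Census TopDown algorithm that permits negative counts. We analyze the variant that forbids them. For every hierarchy, district and budget allocation, we express the largest and smallest district error over all inputs exactly. An explicit score then gives the worst-case bias within a factor of 4, and the worst-case root mean squared error within absolute constants. With equal budgets, this error is at least proportional to the fragmentation score, where the unconstrained model gives its square root. The same rates hold for an integer TopDown with only the detailed workload, no invariants below the root, no structural inequalities, random tie-breaking, and per-level budgets at most 1. On homogeneous hierarchies of depth $d$, with $\varepsilon\le1$, no non-negative $\varepsilon$-private mechanism that treats sibling units symmetrically improves the worst-case error on a district and its complement by more than a factor $O(d^2)$.

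## 1 Introduction

The redistricting data of the 2020 U.S. Census passed through an algorithm called TopDown [1]. It adds noise to the count of each unit in a geographic hierarchy. It then works from the nation down to the census blocks, replacing the noisy counts by non-negative integers that add up correctly. Electoral districts cut across this hierarchy, so the accuracy of a district's population depends on how well the errors in its parts cancel.

Cohen, Duchin, Matthews and Suwal [5] quantified the cancellation in a model called ToyDown. Their main theorem writes the error of a district as a linear combination of the noise variables. The error has mean zero and does not depend on the data. With equal budgets, its variance is governed by a *fragmentation score*. All of this relies on allowing negative outputs. They also define a non-negative ToyDown, but study it only by experiment. The distinction matters because census tables are full of zeros.

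In this paper we extend their error theorem to the non-negative algorithm, whose error is nonlinear and depends on the data. We take up three questions.

**Error under a given allocation.** For each noise vector, the largest error over all inputs is the maximum of the formula of [5] over a family of pruned hierarchies (Theorem 2). Our main result, Theorem 4, evaluates the mean of this maximum using a *leakage score* that is computed in one pass down the tree:
$$\tfrac14\operatorname{Leak}(D)\ \le\ \sup_{\text{inputs}}\ \mathbb E[\text{error of }D]\ \le\ 4\operatorname{Leak}(D).$$
There is no restriction on the depth, degrees, district or allocation. The score also determines the worst-case root mean squared error (RMSE). Theorem 5 transfers both estimates to the restricted integer TopDown defined in Section 3.2, for per-level budgets at most 1.

**District shape.** Let every level have noise scale $b$, and let $F$ be the fragmentation score plus its root term. The RMSE in [5] is $b\sqrt{2F}$. With non-negativity, the worst-case bias is at least $bF/20$ (Theorem 7). For random square districts in a square tiling, a single data set produces this kind of loss (Theorem 8).

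**Other mechanisms.** On homogeneous hierarchies of depth $d$, with $\varepsilon\le 1$, consider non-negative $\varepsilon$-private mechanisms that treat siblings symmetrically. For each district together with its complement, non-negative ToyDown with equal budgets has worst-case RMSE within a factor $O(d^2)$ of the best such mechanism (Theorem 9).

The two-sided estimates concern worst-case inputs. We make no claim about the size of the errors in the actual 2020 release.

## 2 Background on hierarchical post-processing

### 2.1 Linear methods

Least-squares consistency for noisy hierarchies goes back to Hay et al. [9]. The district formula of [5] is the closest predecessor of our work, and [6] extends that study to further localities. More recently, BlueDown [8] uses hierarchical regression to improve on TopDown's accuracy. Lebeda, Pagh and Sejer [11] give a top-down mechanism whose maximum node variance on complete trees is optimal among Gaussian factorization mechanisms. They also give unbiased integer rounding, but do not impose non-negativity.

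Cumings-Menon et al. [7] describe the Bureau's use of *off-spine distance* as a heuristic for accuracy. Theorem 7 shows how closely this distance tracks worst-case error in our model.

### 2.2 Non-negativity

Kenny et al. [10] document systematic biases in Census demonstration data. McGlinchey and Mason [12] show that non-negative post-processing of a Laplace-noised count must be biased. For a single projection, Zhu, Van Hentenryck and Fioretto [14] bound the bias in terms of the smallest true count. A sequel [15] treats projection onto a simplex, using the negative parts of the unconstrained solution; Theorem 2(b) is a hierarchical relative of that idea. Boninsegna and Silvestri [4] bound node errors for a top-down algorithm that projects in the $\ell_\infty$ norm. Abowd et al. [2] prove that non-negative microdata force a trade-off between point queries and their sum.

To our knowledge, two-sided bounds for arbitrary districts under recursive non-negative projection have not been given before.

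## 3 ToyDown and TopDown with non-negative counts

### 3.1 Setup and notation

A *hierarchy* $H$ is a rooted tree with levels $1,\dots,d$, whose leaves (*blocks*) all lie on level $d$. The root is called $1$. A node $h$ has parent $\hat h$ and $n_h$ children. Any quantity indexed by the parent of the root is zero. The hierarchy is *homogeneous* if all nodes on level $\ell$ have the same number $n_\ell$ of children.

An *input* $a$ gives each block a non-negative integer count, and $a_h$ is the total below $h$. Level $\ell$ has budget $\varepsilon_\ell$ and noise scale $b_\ell=2/\varepsilon_\ell$. The variables $L_h$ are independent and Laplace, each with the scale of its level. We also allow $b_1=0$, which makes the total population invariant. We write $\beta_h$ for the scale at the children of $h$, and $u_\pm=\max(\pm u,0)$.

A *district* $D$ is a nonempty proper set of blocks, with complement $D^c$. As in [5], its *weights* are $w_x=\mathbf 1[x\in D]$ on blocks, and $w_h$ is the average weight of the children of $h$. For an output $\alpha$, put $E_h=\alpha_h-a_h$ and $E_D=\sum_{x\in D}E_x$. We study
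$$\operatorname{Bias}(D)=\sup_a\mathbb E[E_D],\qquad \operatorname{RMSE}(D)=\sup_a\big(\mathbb E[E_D^2]\big)^{1/2}.$$

### 3.2 The algorithms

*Linear ToyDown* outputs $a_1+L_1$ at the root. At each node it shifts the children's noisy counts $a_i+L_i$ by a common amount, so that they sum to the parent's output. We mark its outputs and errors with "lin". By [5, Theorem 2],
$$E_D^{\rm lin}=\sum_{h\in H}(w_h-w_{\hat h})L_h.\tag{1}$$

*Non-negative ToyDown* outputs $\alpha_1=(a_1+L_1)_+$. At each node $h$ it projects the children's noisy counts, in Euclidean distance, onto the non-negative vectors with sum $\alpha_h$. This projection is the unique vector with sum $\alpha_h$ of the form
$$\alpha_i=(a_i+L_i-\vartheta_h)_+ .\tag{2}$$
Unless stated otherwise, errors refer to this algorithm.

*Basic TopDown* is the following special case of [5, Algorithm 1]. The only workload is the detailed histogram. There are no structural inequalities and no invariants below the root. The noise is two-sided geometric, with $\mathbb P(G_h=g)\propto e^{-|g|/b_\ell}$. Each projection is onto non-negative *integer* vectors and is solved exactly. Ties are broken uniformly and independently.

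We work with one population type. With several types, these algorithms run separately on each. For a count summed over $\tau$ types, the bounds of Theorems 4 and 5 are therefore multiplied by $\tau$: biases add, and RMSE is subadditive.

## 4 Methods

A comparison argument shows that the worst input leaves the district empty and makes every other block populous. On that input the error is a convex function of the noise, so different sources of noise can be estimated separately.

Noise on empty units leads to a selection problem on the tree. We handle it by adapting the threshold proof of the prophet inequality, an idea due to Samuel-Cahn [13]. Noise inherited from higher levels is a rescaled martingale, which we control with Doob's inequality. Neither step loses a factor per level. Proofs are in the appendices.

## 5 District error under an arbitrary allocation

### 5.1 Error expressions

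**Definition 1 (Open nodes, pieces, prunings).** Fix $D$. A node is *open* if some block at or below it lies outside $D$. Let $\mathcal O$ be the set of open non-leaf nodes. For $h\in\mathcal O$, let $M_h$ be its open children and $K_h$ its other children, with $m_h=|M_h|\ge1$ and $k_h=|K_h|$.

The members of the sets $K_h$ are the *pieces* of $D$. They are the maximal units contained in $D$. For a set $J$ of pieces, obtain $H_J$ by deleting the subtrees of all pieces outside $J$. Let $w^J$ be the weights of what remains of $D$, computed in $H_J$. Define
$$X_D(L)=\max_J\ \sum_{h\in H_J}(w^J_h-w^J_{\hat h})L_h .$$

Keeping every piece gives (1), and keeping none gives zero.

**Theorem 2 (Error expressions).** *Fix any noise vector $L$.*

*(a) We have $\max_a E_D=X_D(L)$ and $\min_a E_D=L_1-X_{D^c}(L)$. For all large $N$, the maximum is attained by the input $a^{(N)}$ that equals $0$ on $D$ and $N$ on every other block.*

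*(b) For every input,*
$$-\sum_{j\text{ a piece of }D^c}(\alpha_j^{\rm lin})_-\ \le\ E_D-E_D^{\rm lin}\ \le\sum_{j\text{ a piece of }D}(\alpha_j^{\rm lin})_- .$$

Part (b) says that (1) remains exact whenever the linear outputs on the pieces of $D$ and $D^c$ are non-negative. It does not matter how many constraints bind inside those pieces.

Part (a) maximizes over exponentially many hierarchies. The next definition replaces the maximum by two scalar recursions.

**Definition 3 (Leakage score).** Working down from the root, let $t_h\ge0$ be the unique solution, for $h\in\mathcal O$, of
$$m_ht_h=t_{\hat h}+y_h,\qquad y_h=\tfrac12k_h\beta_he^{-t_h/\beta_h}.\tag{3}$$
Put $\sigma_1=b_1$, and $\sigma_i^2=\sigma_h^2/m_h^2+(1-1/m_h)\beta_h^2$ for $i\in M_h$. Define
$$\Lambda(D)=\sum_{h\in\mathcal O}y_h,\qquad \Gamma(D)=\sum_{h\in\mathcal O}\frac{k_h}{m_h}(1-w_h)\sigma_h,\qquad \operatorname{Leak}(D)=\Lambda(D)+\Gamma(D).$$
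Write $\operatorname{Leak}^\pm(D)=\operatorname{Leak}(D)+\operatorname{Leak}(D^c)$.

**Theorem 4 (Worst-case bias and RMSE).** *For every hierarchy, allocation and district, non-negative ToyDown satisfies*
$$\tfrac12\max\{\Lambda(D),\Gamma(D)\}\ \le\ \operatorname{Bias}(D)=\mathbb E X_D\ \le\ 4\Lambda(D)+2\Gamma(D).$$
*In particular, $\frac14\operatorname{Leak}(D)\le\operatorname{Bias}(D)\le4\operatorname{Leak}(D)$. Moreover, $\inf_a\mathbb E[E_D]=-\operatorname{Bias}(D^c)$, and*
$$\tfrac18\operatorname{Leak}^\pm(D)\ \le\ \operatorname{RMSE}(D)\ \le\ 25\operatorname{Leak}^\pm(D).$$

Three remarks help to interpret the theorem. First, the two terms describe different effects. The term $\Lambda$ measures the positive noise that empty pieces keep. Their open siblings pay for it, and the deficit $t_h$ is passed down, where it suppresses further leakage. The term $\Gamma$ measures surpluses that arrive from higher levels. An empty piece takes a share of a surplus but cannot take a share of a deficit.

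Second, both terms are needed. When $d=2$, the term $\Lambda$ does not depend on $b_1$, while $\Gamma$ vanishes if $b_1=0$.

Third, $\operatorname{Bias}(D)$ is a convex function of the allocation. Indeed, $\mathbb EX_D$ is convex in $(b_1,\dots,b_d)$ and even in each coordinate. It is therefore nondecreasing in each $b_\ell\ge 0$, and $2/\varepsilon_\ell$ is convex.

### 5.2 Integer outputs

Discrete noise and rounding change only the constants, at any depth.

**Theorem 5 (Basic TopDown).** *Suppose $\varepsilon_\ell\le1$ on every noised level. For every hierarchy and district, basic TopDown satisfies*
$$\tfrac17\operatorname{Leak}(D)\le\operatorname{Bias}(D)\le8\operatorname{Leak}(D),\qquad \tfrac1{14}\operatorname{Leak}^\pm(D)\le\operatorname{RMSE}(D)\le50\operatorname{Leak}^\pm(D).$$

## 6 Fragmentation and district shape

In this section all levels have the same scale $b$. The fragmentation score of [5] is $\operatorname{Frag}(D)=\sum_{h\ne1}(w_h-w_{\hat h})^2$. By (1), linear ToyDown has mean squared error $2b^2(w_1^2+\operatorname{Frag}(D))$ on every input.

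**Definition 6 (Distance and entropy).** Let
$$\operatorname{dist}(D)=\min_c\sum_{h\in H}|c_h-c_{\hat h}|,\qquad \operatorname{Ent}(D)=\sum_{h\in\mathcal O}m_h\ln\frac{n_h}{m_h}.$$
The minimum is over labelings $c:H\to\{0,1\}$ that equal the indicator of $D$ on blocks.

Thus $\operatorname{dist}(D)$ is the off-spine distance of [7], the least number of units that must be added or subtracted to form $D$.

**Theorem 7 (Comparing the scores).** *With equal scales $b$, on every hierarchy,*
$$w_1^2+\operatorname{Frag}(D)\ \le\ \operatorname{dist}(D)\ \le\ 10\Lambda(D)/b,$$
$$\operatorname{Leak}(D)\ \le\ b\cdot\min\big\{2\operatorname{Ent}(D),\ (2+\ln|H|)\operatorname{dist}(D)\big\}.$$
*Consequently $\operatorname{Bias}(D)\ge\frac b{20}\big(w_1^2+\operatorname{Frag}(D)\big)$.*

So off-spine distance predicts worst-case error up to a logarithm. The logarithm is needed. If $d=2$ and $D$ omits one of $n$ blocks, then $\operatorname{dist}(D)\le2$, while (3) gives $\Lambda(D)\sim b\ln n$.

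We now revisit the two district-drawing methods of [5]. Greedy takes the largest whole units that fit and splits at most one unit on each level. Square applies when $H$ is homogeneous and each unit is a square tiled by its children. It chooses a uniformly random $s\times s$ square in the $S\times S$ grid of blocks. Let $\nu=\sqrt{n_{d-1}}$ be the side of a *block group*, that is, a unit on level $d-1$.

**Theorem 8 (Greedy and Square).** *Let $H$ be homogeneous, with equal scales $b$.*

*(a) Every Greedy district has $\operatorname{RMSE}(D)\le37\,b\sum_{\ell<d}n_\ell$.*

*(b) In a square tiling with $2\le\nu\le s\le S-\nu+1$, there is a single input on which $(\mathbb E[E_D^2])^{1/2}\ge bs\nu/110$. The expectation is over both the noise and the Square district.*

*(c) If in addition $n_\ell=\nu^2$ for all $\ell<d$, then every $s\times s$ square has $\operatorname{RMSE}(D)=O(b(s\nu+d\ln\nu))$. Under linear ToyDown its RMSE is at most $4b\sqrt{s\nu}$.*

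In [5, Theorem 6], quantities of order $\sum n_\ell$ and $s\nu$ bound the variance of the error, in units of $b^2$. Here they bound the error itself, in units of $b$. The input in (b) has long empty stripes, so the biases along one side of the square share a sign.

## 7 Other non-negative mechanisms

As in [5], two inputs are neighbors if one person has been moved. Call a mechanism *symmetric* if it commutes in distribution with the automorphisms of $H$. All three algorithms of Section 3.2 are symmetric.

**Theorem 9 (Lower bound).** *Let $H$ be homogeneous and $0<\varepsilon\le1$. Consider any $\varepsilon$-differentially private mechanism with non-negative block outputs. For every district $D$, there are an input and an automorphic image $D'$ of $D$ with*
$$|\mathbb E[E_{D'}]|\ \ge\ \frac{\operatorname{Ent}(D)}{15\,d\,\varepsilon}.$$
*If the mechanism is symmetric, one may take $D'=D$.*

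Put $Q=\operatorname{Ent}(D)+\operatorname{Ent}(D^c)$. A symmetric mechanism as in the theorem has worst-case RMSE at least $Q/(30d\varepsilon)$ on $D$ or on $D^c$. By Theorems 4 and 7 with $b=2d/\varepsilon$, non-negative ToyDown achieves $100dQ/\varepsilon$ on both. This is the factor $O(d^2)$ stated in the introduction.

## 8 Conclusion

Cohen et al. asked which features of TopDown disturb the link between fragmentation and error. Our results isolate the effect of non-negativity. When the pieces of a district and its complement are populous enough, their formula survives. For worst-case data and equal budgets, error grows at least linearly in fragmentation, which strengthens their advice to keep large units whole.

We have not analyzed workloads with several interacting histograms, invariants below the root, or the discrete Gaussian noise used in production. Nor do we identify the cause of the effects seen in their Texas experiments.

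## A Error expressions: proof of Theorem 2

Throughout the appendices, $j$ ranges over pieces and $x$ over blocks.

**Comparison thresholds.** Given numbers $c_j\in[0,\infty]$, define $\theta^c_h$ for $h\in\mathcal O$, from the root down, by
$$F_h^c(\theta_h^c)=L_h-\theta^c_{\hat h},\qquad F^c_h(\theta)=\sum_{i\in M_h}(L_i-\theta)+\sum_{j\in K_h}\max(L_j-\theta,-c_j).\tag{4}$$
Since $m_h\ge1$, the function $F^c_h$ is a decreasing bijection of $\mathbb R$. It is nonincreasing in $c$, so by induction $\theta^c_h$ is nonincreasing in $c$. In particular $\theta^\infty\le\theta^a\le\theta^0$. The numbers $\theta^\infty_h$ are the shifts of linear ToyDown. Summing (4) over $\mathcal O$ gives
$$X^c:=\sum_j\max(L_j-\theta^c_{\hat\jmath},-c_j)=L_1-\sum_{x\notin D}(L_x-\theta^c_{\hat x}).\tag{5}$$
The right side shows that $X^a\le X^0$.

**Comparison with the algorithm.** We claim that $\vartheta_h\ge\theta^a_h$ whenever $h\in\mathcal O$ and $\alpha_h>0$. For such $h$ we have $E_h=L_h-\vartheta_{\hat h}$, and the parent, if any, also has positive output. By (2) and induction,
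$$F^a_h(\vartheta_h)\le\sum_{i\in M_h\cup K_h}\max(L_i-\vartheta_h,-a_i)=E_h\le L_h-\theta^a_{\hat h}=F^a_h(\theta^a_h).$$
This proves the claim. Hence every piece satisfies
$$E_j\le\max(L_j-\theta^a_{\hat\jmath},-a_j).\tag{6}$$
(If $\alpha_{\hat\jmath}=0$, then $E_j=-a_j$ and (6) is immediate.) Summing gives $E_D\le X^a\le X^0$.

Since $\theta^a\ge\theta^\infty$, (6) also gives $E_j\le\max(E_j^{\rm lin},-a_j)=E^{\rm lin}_j+(\alpha^{\rm lin}_j)_-$. This is the upper bound in (b).

**Attainment.** Let $N\ge N_0(L):=\max_{h\text{ open}}|L_h-\theta^0_{\hat h}|$. On the input $a^{(N)}$, give each open node the value $a_h+L_h-\theta^0_{\hat h}\ge0$, and each piece the value $(L_j-\theta^0_{\hat\jmath})_+$. By (4), these values are consistent and have the form (2). They are therefore the outputs, and $E_D=X^0$. Note that $N_0$ is continuous in $L$.

**The maximum formula.** For real $u$ and $r=(r_j)$, the equation $m_h\theta=u+\sum_{j\in K_h}(r_j-\theta)_+$ has the unique solution
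$$\Phi_h(u;r)=\max_{I\subseteq K_h}\frac{u+\sum_{j\in I}r_j}{m_h+|I|}.\tag{7}$$
Indeed, the solution satisfies $m_h\theta\ge u+\sum_{j\in I}(r_j-\theta)$ for all $I$, with equality for $I=\{j:r_j>\theta\}$. Thus
$$\theta^0_h=\Phi_h\Big(\theta^0_{\hat h}-L_h+\sum_{i\in M_h}L_i\,;\ (L_j)\Big).$$
The shifts of linear ToyDown on $H_J$ obey the same recursion with $I$ fixed to $J\cap K_h$. By induction they are at most $\theta^0$, with equality for $J=\{j:L_j>\theta^0_{\hat\jmath}\}$. The linear district error on $H_J$ is the right side of (5) with these shifts. Applying (1) on $H_J$ gives $X^0=X_D$.

**Lower bounds.** We have $E_D=E_1-E_{D^c}\ge L_1-E_{D^c}$ and $E^{\rm lin}_D=L_1-E^{\rm lin}_{D^c}$. Now apply the upper bounds to $D^c$. On the extremal input for $D^c$ we have $E_1=L_1$, so the minimum in (a) is attained. ∎

## B Bias and RMSE: proof of Theorem 4

By Theorem 2, for every input,
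$$|E_D|\le Y(L):=\max\{X_D(L),\,X_{D^c}(L)-L_1\}.\tag{8}$$
Dominated convergence along the extremal inputs gives $\operatorname{Bias}(D)=\mathbb EX_D$ and $\inf_a\mathbb E[E_D]=-\mathbb EX_{D^c}$.

### B.1 Separating the sources of noise

For *rewards* $r=(r_j)$ on the pieces, define
$$v_h=\Phi_h(v_{\hat h};r),\qquad V(r)=\sum_{x\notin D}v_{\hat x}.$$
By (7) and induction, each $v_h$ is non-negative, convex and positively homogeneous in $r$. The same holds for $V$, which is therefore subadditive.

Let $\bar L_h$ be the average of $L_i$ over $M_h$. Linear ToyDown on $H_\emptyset$ has errors $z$ and shifts $\zeta$ given by
$$z_1=L_1,\qquad \zeta_h=\bar L_h-z_h/m_h,\qquad z_i=L_i-\zeta_h\quad(i\in M_h).$$
The variable $z_h$ is independent of the noise at the children of $h$, so $\operatorname{Var}z_h=2\sigma_h^2$ by induction. Subtract the identity $m_h\zeta_h=\zeta_{\hat h}-L_h+m_h\bar L_h$ from the equation for $\theta^0_h$. This shows that $\theta^0_h-\zeta_h=v_h$ for the rewards $r_j=L_j-\zeta_{\hat\jmath}$. Since $\sum_{x\notin D}z_x=L_1$, equation (5) becomes
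$$X_D=V(r),\qquad r_j=L_j-\bar L_h+z_h/m_h\quad(j\in K_h).\tag{9}$$

We also record that $y_h=\sum_{j\in K_h}\mathbb E(L_j-t_h)_+$, and that summing (3) gives $\Lambda=\sum_{x\notin D}t_{\hat x}$.

### B.2 Three lemmas

**Lemma 10.** *(i) If random rewards satisfy $\mathbb E(r_j-t_{\hat\jmath})_+\le\mathbb E(L_j-t_{\hat\jmath})_+$ for all $j$, then $\mathbb EV(r)\le2\Lambda$. (ii) If $r_j=L_j$ for all $j$, then $\mathbb Ev_h\ge t_h/2$ for all $h$, and so $\mathbb EV(r)\ge\Lambda/2$.*

*Proof.* (i) Define $R_h\ge0$ by $m_hR_h=R_{\hat h}+\sum_{j\in K_h}(r_j-t_h)_+$. By (3) and induction, $\mathbb ER_h\le t_h$. Suppose $v_{\hat h}\le t_{\hat h}+R_{\hat h}$. Since $t_{\hat h}\le m_ht_h$, every $I\subseteq K_h$ satisfies
$$v_{\hat h}+\sum_{j\in I}r_j\le(m_h+|I|)\,t_h+m_hR_h .$$
Thus $v_h\le t_h+R_h$ for all $h$, and $\mathbb Ev_h\le2t_h$.

(ii) Take $I=\{j\in K_h:L_j>t_h\}$ in (7). Then
$$v_h-\frac{t_h}2\ \ge\ \frac{v_{\hat h}-m_ht_h/2}{m_h+|I|}+\sum_{j\in K_h}\frac{(L_j-t_h)_+}{m_h+1+|I\setminus\{j\}|}.$$
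In each fraction, the numerator and denominator are independent. Put $p=\mathbb E[1/(m_h+|I|)]$. By induction, the first term has mean at least $p(t_{\hat h}-m_ht_h)/2=-py_h/2$. Each denominator in the sum is at most $2(m_h+|I|)$, so the sum has mean at least $py_h/2$. ∎

**Lemma 11.** *Suppose $r_j=\rho_h$ for all $j\in K_h$. Let $\rho^*$ satisfy $\rho_h^*\ge\max\{0,\ \rho_h,\ \rho^*_{\hat h}/m_h\}$ for all $h\in\mathcal O$. Then*
$$\sum_{h\in\mathcal O}k_h(1-w_h)(\rho_h)_+\ \le\ V(r)\ \le\ \sum_{h\in\mathcal O}k_h(1-w_h)\rho^*_h .$$

*Proof.* For numbers $f_h$, define $U_h(f)=(U_{\hat h}(f)+k_hf_h)/n_h$. A walk from $h$ to uniformly random children ends outside $D$ with probability $1-w_h$. Unrolling the recursion therefore gives
$$\sum_{x\notin D}U_{\hat x}(f)=\sum_{h\in\mathcal O}k_h(1-w_h)f_h.$$

For the lower bound, take $I=K_h$ in (7) when $\rho_h>0$, and $I=\emptyset$ otherwise. Since $v_{\hat h}\ge0$, we get $v_h\ge(v_{\hat h}+k_h(\rho_h)_+)/n_h$. Hence $v_h\ge U_h(\rho_+)$.

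For the upper bound, we show by induction that $v_h\le U_h(\rho^*)\le\rho_h^*$. The hypothesis at $\hat h$ gives $U_{\hat h}\le m_h\rho^*_h$. So $(U_{\hat h}+i\rho^*_h)/(m_h+i)$ is nondecreasing in $i\ge0$ and at most $\rho^*_h$. Its value at $i=k_h$ is $U_h$, and (7) completes the step. ∎

**Lemma 12.** *(i) A linear form $T$ in $L$ with variance $2\tau^2$ has $\mathbb ET_+\ge\tau/2$. (ii) If $X\ge 0$ is a maximum of finitely many linear forms in $L$, then $\mathbb EX^2\le17(\mathbb EX)^2$.*

*Proof.* (i) The characteristic function of $T$ is $\varphi(u)=\prod_h(1+\tau_h^2u^2)^{-1}$, where $\sum\tau_h^2=\tau^2$. Thus $\varphi(u)\le(1+\tau^2u^2)^{-1}$, and
$$2\,\mathbb ET_+=\mathbb E|T|=\frac2\pi\int_0^\infty\frac{1-\varphi(u)}{u^2}\,du\ge\tau.$$

(ii) The Poincaré inequality for independent Laplace variables [3] states that $\operatorname{Var}f(L)\le2\sum_h\operatorname{Var}(L_h)\,\mathbb E(\partial_hf)^2$ for Lipschitz $f$. Let $2\tau^2$ be the largest variance among the forms. Almost everywhere, the gradient of $X$ is the gradient of one of them, so $\operatorname{Var}X\le4\tau^2$. By (i), $\mathbb EX\ge\tau/2$. ∎

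### B.3 Completing the proof

**Lower bounds.** In (9), condition on the noise at the pieces. Jensen's inequality and Lemma 10(ii) give $\mathbb EX_D\ge\Lambda/2$.

Conditioning instead on the noise at the open nodes leaves the rewards $\rho_h=-\zeta_h$. We have $\operatorname{Var}\zeta_h\ge2\sigma_h^2/m_h^2$. Lemmas 11 and 12(i) then give $\mathbb EX_D\ge\Gamma/2$.

**Upper bound.** Apply subadditivity of $V$ to the three terms of (9). Lemma 10(i) bounds the contribution of $L_j$ by $2\Lambda$. The variable $-\bar L_h$ is an average of variables distributed as $L_j$. By convexity it also meets the hypothesis of Lemma 10(i), and it contributes at most $2\Lambda$.

For the third term, let $P_h$ be the product of $m_g$ over the strict ancestors $g$ of $h$, and put $Z_h=P_hz_h$. For $i\in M_h$ we have $Z_i=Z_h+P_i(L_i-\bar L_h)$. So along a path from the root, $Z$ has independent symmetric increments. Apply Lemma 11 with
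$$\rho_h=\frac{z_h}{m_h},\qquad\rho^*_h=\frac{1}{P_hm_h}\max_g\,(Z_g)_+,$$
where $g$ ranges over $h$ and its ancestors. By Doob's $L^2$ inequality, the maximum has mean at most $2\|(Z_h)_+\|_2=2P_h\sigma_h$. The third term therefore contributes at most $2\Gamma$.

**RMSE.** The lower bound follows from $\operatorname{RMSE}(D)\ge\max\{\mathbb EX_D,\mathbb EX_{D^c}\}$.

For the upper bound, both $X_D$ and $X_{D^c}$ dominate zero and the corresponding linear error. Hence $X_D+X_{D^c}\ge(L_1)_+$, and $\|(L_1)_-\|_2=b_1\le2(\mathbb EX_D+\mathbb EX_{D^c})$. By Lemma 12(ii),
$$\|Y\|_2\le\|X_D\|_2+\|X_{D^c}\|_2+b_1\le(\sqrt{17}+2)(\mathbb EX_D+\mathbb EX_{D^c})\le25\operatorname{Leak}^\pm(D).\tag{10}$$
Now use (8). ∎

## C Integer outputs: proof of Theorem 5

Write $A\preceq B$ if $\mathbb Ef(A)\le\mathbb Ef(B)$ for all convex $f$. This order is preserved under sums and concatenations of independent variables. If $A$ is centered and $0\le\lambda\le1$, then $\lambda A\preceq A$. If $A\preceq B$ and $A'\preceq B$, then $A+A'\preceq2B$, whatever the dependence. Let $\xi$ denote independent fair signs.

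**Rounding as extra noise.** Consider one projection, with integer noisy counts $\hat a_i$ and real solution $p_i=(\hat a_i-\vartheta)_+$. If $p$ is integral, it is the unique integer solution.

Otherwise, let $A=\{i:p_i>0\}$. All $p_i$ with $i\in A$ have the same fractional part $\phi$. Raising coordinate $i$ from $u-1$ to $u$ costs $2(u-\hat a_i)-1$, and an integer optimum takes the $\alpha_h$ cheapest increments. The increments up to $\lfloor p_i\rfloor$ come first. They are followed by one tied increment for each $i\in A$. So the output is $p+\eta$, where
$$\eta=\mathbf 1_I-\phi\mathbf 1_A$$
and $I$ is a uniform subset of $A$ of size $\phi|A|$.

This output equals $(\hat a_i+\eta_i-\vartheta)_+$, which has the form (2). Basic TopDown thus agrees with non-negative ToyDown run on the noise $G+\eta$, where $\eta_1=0$, $\|\eta\|_\infty\le1$ and $\mathbb E[\eta\mid G]=0$.

**Dominating the rounding.** At a single projection, $\eta\preceq2\xi$. To see this, let $I'$ be an independent copy of $I$, so that $\eta\preceq\mathbf 1_I-\mathbf 1_{I'}$. Given $I\triangle I'$, this difference is a uniform balanced sign vector on that set. Generate it by choosing a uniform perfect matching and giving each pair opposite random signs. Given the matching, it is a sum of two vectors, each with independent signs on a fixed set and zeros elsewhere. Each of the two is $\preceq\xi$, which proves the claim.

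Now condition on $G$ and replace the roundings by independent copies of $2\xi$, one at a time, starting with the last one performed. This gives $G+\eta\preceq G+2\xi$, with no sign added at the root.

**Comparing the noise laws.** The integer and fractional parts of an exponential variable are independent. So a Laplace variable of scale $b$ is $G+W$, where $W$ is independent of $G$, symmetric, and bounded by $1$ in absolute value. In particular $G\preceq L$ and $W\preceq\xi$.

By assumption $b\ge2$, so $\mathbb E|L|\ge2$ and $\mathbb E|G|=1/\sinh(1/b)\ge1/0.53$. Conditioning on signs gives $2\xi\preceq L$ and $\xi\preceq0.53\,G$.

**Upper bounds.** We now have $G+\eta\preceq2L$. The functions $X_D$ and $Y$ are non-negative, convex and positively homogeneous. Theorem 2 therefore gives $\mathbb E[E_D]\le2\,\mathbb EX_D(L)$ and $\|E_D\|_2\le2\|Y(L)\|_2$. Apply Theorem 4 and (10).

**Lower bounds.** Fix $G$. The function $N_0$ is bounded on $G+[-1,1]^H$. So on the input $a^{(N)}$ with $N$ large, $E_D=X_D(G+\eta)$ for every rounding outcome. By Jensen's inequality, $\mathbb E[E_D\mid G]\ge X_D(G)$. Since $E_D\ge0$ on these inputs, Fatou's lemma gives $\liminf_N\mathbb E[E_D]\ge\mathbb EX_D(G)$. Finally,
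$$\tfrac14\operatorname{Leak}(D)\le\mathbb EX_D(L)\le\mathbb EX_D(G)+\mathbb EX_D(W)\le1.53\,\mathbb EX_D(G).$$
This proves the bias bound. For the RMSE bound, apply the same argument to $D^c$, using $E_D=E_1-E_{D^c}$ and $\mathbb E[E_1]\to0$ as $N\to\infty$. ∎

## D District shape

### D.1 Proof of Theorem 7

By scaling, take $b=1$.

**Fragmentation and distance.** Put $g_h=w_h(1-w_h)$. Summing over the children of $h$, we have $\sum_i(w_i-w_h)^2=n_hg_h-\sum_ig_i$. Hence
$$w_1^2+\operatorname{Frag}(D)=w_1+\sum_{h\text{ non-leaf}}(n_h-1)g_h.\tag{11}$$
Let $c$ be a labeling as in Definition 6, and put $e_h=|w_h-c_h|\ge g_h$. Then $n_he_h\le\sum_i(e_i+|c_i-c_h|)$. Summing over non-leaf $h$ gives
$$e_1+\sum_{h\text{ non-leaf}}(n_h-1)e_h\le\sum_{h\ne1}|c_h-c_{\hat h}|.$$
Since $w_1\le c_1+e_1$, the quantity (11) is at most $\operatorname{dist}(D)$.

**Distance and $\Lambda$.** Call $h\in\mathcal O$ *high* if $t_h>1$. Give label $1$ to the high nodes and to all nodes that are not open, and label $0$ to the rest. A node's label differs from its parent's in three cases:

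- It is a piece whose parent $h$ is not high. Then $k_h=2y_he^{t_h}\le2e\,y_h$, so there are at most $2e\Lambda$ such pieces.
- It is an *exit*: an open node that is not high and has a high parent.
- It is an *entry*: a high node without a high parent.

Following open children down from an entry leads to a first exit, and different entries lead to different exits. It remains to count exits.

Put $\psi(t)=\min(t,\frac12)$. By telescoping,
$$\sum_{x\notin D}\psi(t_{\hat x})=\sum_{h\in\mathcal O}\big(m_h\psi(t_h)-\psi(t_{\hat h})\big).$$
Every term on the right is non-negative, because $m_ht_h\ge t_{\hat h}$. At a non-leaf exit we have $t_h\le1<t_{\hat h}\le m_ht_h$. This forces $m_h\ge2$, so the term is at least $\frac12$. At a leaf exit $x$, we have $t_{\hat x}-\psi(t_{\hat x})\ge\frac12$. Thus $\Lambda=\sum_{x\notin D}t_{\hat x}$ is at least half the number of exits. Altogether $\operatorname{dist}(D)\le(2e+4)\Lambda\le10\Lambda$.

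**The entropy bound.** By induction $\sigma_h\le1$. Since $1-w_h\le m_h/n_h$, the term of $\Gamma$ at $h$ is at most $k_h/n_h\le\ln(n_h/m_h)$.

Next, $u=y_h/m_h$ is at most $t_h$, so $e^u-1\le ue^u\le k_h/m_h$. This gives $y_h\le m_h\ln(n_h/m_h)$. So $\Lambda$ and $\Gamma$ are each at most $\operatorname{Ent}(D)$.

**The distance bound.** If $k_h\ge1$, then $n_h\ge2$ and $k_h\le n_hw_h$. The term of $\Gamma$ at $h$ is then at most $2(n_h-1)g_h$. By (11), $\Gamma\le2\operatorname{dist}(D)$.

By convexity, $e^{t_h}-e^{t_{\hat h}}\le e^{t_h}(t_h-t_{\hat h})\le e^{t_h}y_h=k_h/2$. Hence $t_h\le\ln|H|$.

Define $f_h=-t_{\hat h}$ on open nodes and $f_j=y_{\hat\jmath}/k_{\hat\jmath}\le\frac12$ on pieces. Below the pieces, divide $f$ equally among children. By (3), $f$ is hierarchically consistent, and $|f_h|\le\ln|H|$. For an optimal labeling $c$,
$$\Lambda=\sum_{x\in D}f_x=\sum_h(c_h-c_{\hat h})f_h\le\operatorname{dist}(D)\ln|H|.$$

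The last assertion of the theorem follows from $\operatorname{Bias}(D)\ge\Lambda/2$. ∎

### D.2 Proof of Theorem 8

Theorems 4 and 7 give $\operatorname{RMSE}(D)\le50\,bQ$, where $Q=\operatorname{Ent}(D)+\operatorname{Ent}(D^c)$. Only units split by $D$ contribute to $Q$, and each contributes at most $2n_h/e$.

**(a)** Greedy splits at most one unit per level, and $100/e<37$.

**(b)** The block groups form vertical strips of width $\nu$. Toss a fair coin for each strip. On heads, leave its first $q=\lfloor\nu/2\rfloor$ columns of blocks empty. Give all other blocks population $N$, and let $N\to\infty$. The biases converge by (8) and dominated convergence. In the limit, the algorithm is linear above the block level, and blocks in a tails strip are unbiased.

Consider a block group $h$ in a heads strip. It has $k=q\nu$ empty blocks and $m\ge k$ populated ones. Its limiting threshold is $\Phi(u;(L_j))$ as in (7), where $j$ ranges over the empty blocks and $u=-E_h+\sum_{i\text{ populated}}L_i$. The empty blocks receive $m\Phi-u$ in total.

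The variable $u$ is centered and independent of $(L_j)$. By Jensen's inequality and Lemma 10(ii) for a single projection, this total has mean at least $mt/2$, where $mt=\frac12kbe^{-t/b}$. Here $t\le b/2$, so each empty block has bias at least $\frac b4e^{-1/2}>b/7$. The block group as a whole is unbiased. By symmetry, so is each of its rows.

Now fix a square. Suppose exactly $i$ columns of its leftmost strip lie to its left, with $1\le i\le q$. Since $s\ge\nu$, the square covers the remaining columns of that strip in $s$ rows. The strip contributes $0$ to the bias on tails, and at most $-sib/7$ on heads. The other contributions do not depend on this coin. So the squared bias, averaged over the coins, is at least $(sib/14)^2$.

The square has at least $\nu$ horizontal positions, so each offset $i$ has probability at least $1/(2\nu)$. Also $\sum_{i\le q}i^2\ge\nu^3/27$. Averaged over squares and coins, the squared bias is therefore at least
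$$\frac{(bs\nu)^2}{196\cdot54}>\Big(\frac{bs\nu}{110}\Big)^2.$$
Fix a coin outcome that attains at least this average, and take $N$ large.

**(c)** The non-leaf units have sides $\lambda=\nu,\nu^2,\dots$. A split unit meets the outer ring of blocks of the square. So a level with $\lambda\le s$ has at most $12s/\lambda$ split units, and these levels contribute $O(s\nu)$ to $Q$ in total.

The first level with $\lambda>s$ has at most four split units, which contribute $O(\nu^2)=O(s\nu)$. On each higher level, no child lies inside $D$ and at most four children meet $D$. Such a level contributes at most $4\ln\nu^2$. This proves the first claim.

For the second claim, use (11). The levels with $\lambda\le s$ contribute at most $\sum_\lambda(12s/\lambda)\nu^2/4\le6s\nu$. On a level with $\lambda>s$ the weights sum to $s^2/\lambda^2$, so these levels contribute at most $\frac43\nu^2$ in total. Hence $w_1^2+\operatorname{Frag}(D)\le8s\nu$, and the linear mean squared error is at most $16b^2s\nu$. ∎

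## E Other mechanisms: proof of Theorem 9

**Groups of siblings.** Choose a level whose nodes contribute at least $\operatorname{Ent}(D)/d$ to $\operatorname{Ent}(D)$. For each $h\in\mathcal O$ on this level with $k_h\ge1$, put $p=\min(k_h,m_h)$ and $q=\lfloor k_h/p\rfloor$. Form $p$ disjoint groups of children of $h$, each with one open child and $q$ pieces. Then
$$p\ln(1+q)\ge\tfrac12m_h\ln(n_h/m_h).$$
For $k_h\le m_h$ this follows from $\ln(1+u)\le u$. Otherwise it follows from $n_h/m_h\le2+q\le(1+q)^2$.

Index all the groups by $\gamma$, and put $\tau_\gamma=\lceil\ln(1+q_\gamma)/\varepsilon\rceil$. Since $\varepsilon\le1$,
$$\sum_\gamma\tau_\gamma\ge\frac{\operatorname{Ent}(D)}{2d\varepsilon},\qquad e^{\varepsilon\tau_\gamma}\le2e\,q_\gamma.\tag{12}$$

**Districts and inputs.** By homogeneity, there is an automorphism $\pi_\gamma$ of order $q_\gamma+1$ that cycles the subtrees in group $\gamma$ and fixes everything else. Let $T_{\gamma,0}$ be the set of blocks under the open child, and put $T_{\gamma,i}=\pi_\gamma^iT_{\gamma,0}$. Pick $x_\gamma\in T_{\gamma,0}\setminus D$.

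For $z\in\prod_\gamma\mathbb Z_{q_\gamma+1}$, let $D_z=(\prod_\gamma\pi_\gamma^{z_\gamma})D$. Let the input $a^z$ place $\tau_\gamma$ people at $\pi_\gamma^{z_\gamma}x_\gamma$ for each $\gamma$, and no one elsewhere. Let $B$ be the largest absolute bias of any $D_z$ on any $a^{z'}$. We may assume that $B$ is finite.

Write $\mu(z,\gamma,i)$ for the expected output on $T_{\gamma,i}$ under $a^z$. Write $\mu_\gamma$ for the average of $\mu(z,\gamma,z_\gamma)$ over $z$.

**An empty district.** Under $a^z$, the district $D_z$ has no residents, and it contains every $T_{\gamma,i}$ with $i\ne z_\gamma$. By non-negativity,
$$\sum_\gamma\sum_{i\ne z_\gamma}\mu(z,\gamma,i)\le B.$$
Let $z'$ be $z$ with coordinate $\gamma$ changed to $i$. The inputs $a^z$ and $a^{z'}$ differ by moving $\tau_\gamma$ people. Group privacy and non-negativity give $\mu(z,\gamma,i)\ge e^{-\varepsilon\tau_\gamma}\mu(z',\gamma,i)$. Averaging over $z$ yields $\sum_\gamma q_\gamma e^{-\varepsilon\tau_\gamma}\mu_\gamma\le B$. By (12), $\sum_\gamma\mu_\gamma\le2eB$.

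**A full district.** Under $a^z$, the district $D_{z+\mathbf 1}$ contains all the people. It is also a subset of $D_z\cup\bigcup_\gamma T_{\gamma,z_\gamma}$. Comparing expected outputs and averaging over $z$,
$$\sum_\gamma\tau_\gamma-B\ \le\ B+\sum_\gamma\mu_\gamma\ \le\ (1+2e)B.$$
With (12), this gives $B\ge\operatorname{Ent}(D)/((4+4e)d\varepsilon)$, and $4+4e<15$.

If the mechanism is symmetric, apply the inverse automorphism to both the district and the input to obtain the same bias on $D$. ∎
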